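# Nash Stability in Score-Based Social Distance Games: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a score-based social distance game, an agent values each member of its coalition according to their distance inside the coalition, as prescribed by a fixed scoring vector $s$. Ganian, Hamm, Knop, Roy, Schierreich and Suchý asked which scoring vectors guarantee a Nash stable outcome. We answer this question for all non-increasing integer scoring vectors, closed or open. For every vector that gives no such guarantee, we prove that deciding existence is NP-complete, even on networks whose maximum degree is bounded by a constant depending on $s$.

The classification contains an infinite sequence of sharp thresholds. If $s(1)>0>s(2)=\dots=s(D)>s(D+1)$, stability is guaranteed exactly when $s(1)/|s(2)|$ is at most an explicit trigonometric function of $D$. For $D=2,3,4$ this bound is $1$, the golden ratio, and $3$.

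## 1 Introduction

Social distance games (SDGs), introduced by Brânzei and Larson [2011], describe agents who want to be grouped with those close to them in a social network. Nash stable outcomes, in which no agent gains by changing coalition, have been studied in this model [Balliu et al., 2019] and in a normalized generalization based on scoring vectors [Flammini et al., 2021]. When every distance has a non-negative score, their existence is trivial: one takes the connected components.

Ganian et al. [2023] proposed a non-normalized model in which distant agents may be disliked or forbidden. They proved that maximizing welfare, with or without stability constraints, is NP-hard, and gave algorithms for tree-like networks. In their model the existence of a stable outcome is no longer clear. They left open both its complexity and the characterization of the scoring vectors that guarantee it.

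Nash stability is known to be NP-hard for many classes of hedonic games [Ballester, 2004; Sung and Dimitrov, 2010; Peters and Elkind, 2015], whereas symmetric additively separable games always have stable outcomes [Bogomolnaia and Jackson, 2002]. Neither line of work settles the question. In an SDG all agents share one scoring vector and value each other symmetrically, but the value of a pair depends on who else is present.

**Contribution.** We resolve the characterization problem for Nash stability and determine the complexity of the existence problem for every scoring vector. If $s(1)\le0$, singletons are stable, so we assume $s(1)>0$ throughout. When $-\infty<s(2)<0$, put
$$\gamma=\frac{|s(2)|}{s(1)+|s(2)|},\qquad D=\sup\{d: s(d)=s(2)\}.$$
Define $\gamma_\infty=0$ and
$$\gamma_D=\sin^2\frac{\pi}{D+2}\quad(D\text{ even}),\qquad \gamma_D=4\sin^2\frac{\pi}{2(D+2)}\quad(D\text{ odd}).$$

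**Theorem 1.** *Let $s$ be a closed or open scoring vector with $s(1)>0$. Every network has a Nash stable outcome if and only if one of the following holds:*

- *(i) $s(d)\ge0$ for all $d$;*
- *(ii) $s$ takes only the values $s(1)$ and $-\infty$;*
- *(iii) $-\infty<s(2)<0$ and $\gamma\ge\gamma_D$.*

*For every other $s$, deciding whether a Nash stable outcome exists is NP-complete, even on networks of maximum degree bounded by a constant depending on $s$.*

Condition (iii) bounds the value of a friend relative to the cost of a stranger:

| $D$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| bound on $s(1)/\lvert s(2)\rvert$ | $1$ | $(1+\sqrt5)/2$ | $3$ | $4.048\ldots$ | $3+2\sqrt2$ |

For example, the closed vector $(8,-5,-5)$ guarantees stability, while existence is NP-complete for $(13,-8,-8)$. It is also NP-complete for the closed vectors $(1,0)$, $(2,1)$ and $(1,0,-1)$.

The positive part of (iii) rests on a diameter bound for graphs with dense cuts. The main difficulty is the converse. For every $\gamma<\gamma_D$ we must force a long, barely cohesive coalition to form in *every* stable outcome, although agents move only one at a time.

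## 2 Preliminaries

**Social Distance Games.** We use the model of Ganian et al. [2023]. The agents are the vertices of a simple undirected graph $G$. A *scoring vector* is a non-increasing integer vector $(s_1,\dots,s_\delta)$, and $s(d)=s_d$ for $d\le\delta$. For $d>\delta$ we put $s(d)=-\infty$ if the vector is *closed* and $s(d)=s_\delta$ if it is *open*. The utility of $v$ in a coalition $X\ni v$ is
$$u(v,X)=\sum_{w\in X\setminus\{v\}}s(\operatorname{dist}_{G[X]}(v,w)),$$
or $-\infty$ if $G[X]$ is disconnected.

An *outcome* is a partition of the agents into coalitions. It is *(Nash) stable* if no agent strictly gains by joining another coalition or by being alone. In a stable outcome all utilities are non-negative and all coalitions are connected. For fixed $s$ we study the following problem, which is clearly in NP.

> **$s$-Nash-Existence**
> *Input:* A network $G$.
> *Question:* Does the game given by $G$ and $s$ have a stable outcome?

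**Linear Utilities.** We write $a=s(1)$. If $-\infty<s(2)<0$, we also write $b=-s(2)$ and define
$$\bar u(v,X)=(a+b)\bigl(\deg_X(v)-\gamma(|X|-1)\bigr).$$
This counts $a$ for each neighbor and $-b$ for each non-neighbor. We have $u\le\bar u$, with equality if $X$ is connected and $v$ is within distance $D$ of all its members.

In a stable outcome, every member of a coalition $X$ therefore has at least $\gamma(|X|-1)$ neighbors in $X$. The closed neighborhoods of every third vertex of a shortest path are disjoint, so $X$ has diameter less than $3/\gamma$.

**Outside Options.** As an intermediate device, we allow an agent $v$ to have an *option* $o(v)$, a positive multiple of $a$. An agent taking its option belongs to no coalition, cannot be joined, and has utility $o(v)$. Stability then also requires that no agent gains by taking its option.

**Scales.** Our constructions contain parts with an adjustable size parameter, each close to only boundedly many other parts. To *assign scales*, we greedily color the parts with constantly many colors, so that parts within a prescribed constant distance get different colors. Color $i$ receives the parameter $N_i$, where $N_1$ and all ratios $N_{i+1}/N_i$ are sufficiently large constants.

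**Kernels.** A *kernel* of a digraph is an independent set $Q$ such that every node outside $Q$ has an out-neighbor in $Q$. The directed triangle has no kernel.

**Proposition 2** (Fraenkel [1981]). *Deciding whether a digraph has a kernel is NP-complete, even if all in- and out-degrees are at most $2$ and all total degrees are at most $3$.*

## 3 Structural Properties of Outcomes

We begin with the source of the thresholds. A *ball* is the set of vertices within a given distance of a given vertex.

**Lemma 3.** *Let $0<\gamma<1$ and $2\le D<\infty$. Suppose that a graph on $n$ vertices has at least $\gamma|S|(n-|S|)$ edges leaving every ball $S$. Then it is connected, and if its diameter exceeds $D$, then $\gamma<\gamma_D$.*

*Proof.* Components are balls, so the graph is connected. Take a vertex of eccentricity greater than $D$. For $0\le i\le D$, let $p_i\in(0,1)$ be the fraction of vertices within distance $i$ of it. Put $p_{-1}=0$ and $p_{D+1}=1$. Counting the possible edges leaving each ball gives
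$$(p_i-p_{i-1})(p_{i+1}-p_i)\ge\gamma p_i(1-p_i)\qquad(0\le i\le D).\tag{1}$$

Let $D$ be even. Write $\gamma=\sin^2\varphi$ and $p_{2k-1}=\sin^2\alpha_k$, with angles in $[0,\pi/2]$. We use the identity
$$p(1-p)\sin^2(\beta-\alpha)-(p-\sin^2\alpha)(\sin^2\beta-p)=\bigl(p\cos(\beta-\alpha)-\sin\alpha\sin\beta\bigr)^2 .$$
Together with (1) for $i=2k$, it gives $\alpha_{k+1}-\alpha_k\ge\varphi$. For $k=0$ this is strict, since $p_0>0$ and $p_1<1$. Summing yields $(D/2+1)\varphi<\pi/2$, that is, $\gamma<\gamma_D$.

Let $D=2t-1$ be odd. Write $\sqrt\gamma=2\sin\theta$ with $0<\theta<\pi/6$, and put $S_k=\sqrt{p_{2k-1}}$ and $C_k=\sqrt{1-p_{2k}}$. Apply the inequality $(p-x^2)(y^2-p)\le p(y-x)^2$ to (1), first with $p=p_{2k-2}$ and then with $p=1-p_{2k-1}$. For $1\le k\le t$ this gives
$$S_k\ge S_{k-1}+2C_{k-1}\sin\theta,\qquad C_k\le C_{k-1}-2S_k\sin\theta .$$
The first inequality is strict for $k=1$. Induction and the addition formulas now yield
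$$\frac{S_k}{C_{k-1}}>\frac{\sin 2k\theta}{\cos(2k-1)\theta},\qquad 0\le\frac{C_k}{S_k}<\frac{\cos(2k+1)\theta}{\sin2k\theta}.$$
At each step the second bound shows that $(2k+1)\theta<\pi/2$, which keeps the next denominators positive. For $k=t$ we obtain $\gamma<\gamma_D$. ∎

The next proof uses two standard ideas: greedy selection of largest groups, as for aversion to enemies [Dimitrov et al., 2006], and the potential of Bogomolnaia and Jackson [2002]. For $\bar u$ this potential is the clustering objective of Traag et al. [2011] and Veldt et al. [2018], whose optimal clusters are known to have dense cuts.

**Theorem 4.** *Under each of (i), (ii) and (iii), every network has a stable outcome. Under (i) and (iii), one can be found in polynomial time.*

*Proof.* Under (i), take the connected components.

Under (ii), we may assume that $s$ is closed. Repeatedly remove a largest set inducing a graph of diameter at most $\delta$, obtaining $X_1,X_2,\dots$. Suppose that $v\in X_i$ has finite utility in $X_k\cup\{v\}$. If $k<i$, this contradicts the choice of $X_k$. If $k>i$, then $|X_k|+1\le|X_i|$, so $v$ does not gain.

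Under (iii), start from singletons. As long as it increases $\sum_v\bar u(v,\cdot)$, move one agent or split a coalition along one of its balls. The sum is an integer of order at most $n^2$, so this takes polynomial time. A move changes the sum by twice the gain of the moving agent, so the result is stable for $\bar u$.

No split helps, so every coalition satisfies the hypothesis of Lemma 3. It is thus connected, and has diameter at most $D$. Hence $u=\bar u$ in the outcome, while $u\le\bar u$ after any deviation. ∎

We next give two tools for the reductions. Two agents are *twins* if they have the same closed neighborhood.

**Lemma 5.** *In a stable outcome, twins without options are in the same coalition.*

*Proof.* Otherwise each could join the other and obtain the other's utility plus $a$. One of them would gain. ∎

**Lemma 6.** *Suppose that $-a<s(2)<0$, or that $s$ is a closed vector $(a,0,\dots,0)$ with $\delta\ge2$. Let $G$ be a network with bounded degree and bounded options. One can construct in polynomial time a network of bounded degree without options that has a stable outcome if and only if $G$ does.*

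*Proof.* Attach a private *host* to each agent $v$ with an option.

In the first case, the host is a clique consisting of a *front* of $bN+o(v)/a$ agents adjacent to $v$ and a *back* of $aN$ agents. Here $N$ is a scale, different for hosts within distance $3/\gamma$. The host is worth exactly $o(v)$ to $v$.

Consider a coalition $X$ of a stable outcome that meets a host, and choose such a host of largest scale. By Lemma 5, $|X|\ge N$. Apart from this host and its owner, no agent can have $\gamma(|X|-1)$ neighbors in $X$, so $X$ contains nobody else. Since $a>b$, the back is larger than the front. If they were separated, a front agent would join the back.

In the second case, the host consists of cliques $H_0,\dots,H_{\delta-1}$ with $|H_i|=4^{\delta-1-i}o(v)/a$. Consecutive cliques are completely joined, and $v$ is joined to $H_{\delta-1}$. Each $H_i$ stays together by Lemma 5. If $H_k$ were the first clique separated from $H_0$, then $H_0\cup\dots\cup H_{k-1}$ would be a coalition, and agents of $H_k$ would gain by joining it. The distance limit excludes every further member except $v$.

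In both cases, the coalition of a host is the host with or without its owner, so a stable outcome of the new network gives one of $G$. Conversely, take a stable outcome of $G$, make each host a coalition, and add its owner if the owner takes its option. Host agents have utility greater than $a$ and can get at most $a$ elsewhere. Any agent other than the owner gets negative utility by joining a host. So this outcome is stable. ∎

## 4 Deciding the Existence of Stable Outcomes

### 4.1 The Reduction Scheme

Fix a digraph as in Proposition 2. Each node $v$ becomes an agent, called a *mover*, and receives a gadget $\Gamma_v$. The mover $v$ is the *leader* of $\Gamma_v$, and its in-neighbors are the *followers*. The leader is adjacent to its followers. Gadgets share only movers. Each mover also has a private *fallback*.

Each construction prescribes a position for every non-mover, including a coalition $X_v$ for each $\Gamma_v$. An outcome is *standard* if all non-movers are in these positions and each mover is at its fallback or in the coalition of one of its gadgets.

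We write $\approx$ for equality up to an error bounded in terms of $s$ alone. Let $K$ be an integer much larger than this error. For some $\mu\ge2K$, both constructions will have the following properties.

- **(K1)** Every stable outcome is standard.
- **(K2)** In a standard outcome, by staying or moving, a mover $v$ obtains $\approx\mu-K$ at its fallback and $\approx\mu$ in $X_v$. It obtains $\approx\mu+K$ in $X_w$ if it follows $w$ and $w\in X_w$. This last value is a constant plus the score of the other follower, if present. Everywhere else $v$ obtains at most $\mu-2K$.
- **(K3)** In a standard outcome where no $X_w$ contains a follower without $w$, no non-mover wants to deviate.

**Lemma 7.** *Under (K1)–(K3), a stable outcome exists if and only if the digraph has a kernel.*

*Proof.* Given a stable outcome, let $Q=\{v:v\in X_v\}$. By (K1) and (K2), $v\in Q$ exactly when $v$ has no out-neighbor in $Q$. So $Q$ is a kernel.

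Given a kernel $Q$, form a standard outcome by putting each $v\in Q$ in $X_v$, and each other mover in $X_w$ for an out-neighbor $w\in Q$. Among these outcomes, choose one maximizing the sum of scores between followers sharing a coalition. Then no follower gains by switching between two such coalitions. All other deviations are excluded by (K2) and (K3). ∎

### 4.2 Intractability When $s(2)\ge0$

**Theorem 8.** *If $s(2)\ge0$ and neither (i) nor (ii) holds, then some network has no stable outcome, and $s$-Nash-Existence is NP-hard on networks of bounded degree.*

*Proof.* Let $\sigma\ge2$ be the largest index with $s(\sigma)\ge0$. Call $i\le\sigma$ a *drop* if $s(i)>s(i+1)>-\infty$. Since (ii) fails, there is a drop $q$. If some drop is at least $2$, let $j$ be such a drop. Otherwise $s$ is closed with $\delta=\sigma$ and $s_1>s_2=\dots=s_\sigma$. We then call $s$ *flat* and put $j=\sigma$.

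**Construction.** A gadget has a *trunk* of cliques $T_{-1},T_0,\dots,T_{\sigma-1}$, with consecutive cliques completely joined. Its *root* is $T_0$. For $i\ge1$, let $|T_i|=M^{\sigma-i}$.

If $s(\sigma+1)=-\infty$, let $|T_0|=M^\sigma$ and $T_{-1}=\emptyset$. Otherwise let
$$|T_0|=M^\sigma+|s(\sigma+1)|N,\qquad |T_{-1}|=s(\sigma)N,$$
where $N$ is a scale, different for roots within distance $2\sigma+1$.

The remaining agents are *light*. Adjacency to a set means adjacency to all of it.

- The movers of the gadget are adjacent to $T_{\sigma-1}$.
- There is a path $y_1,\dots,y_{j-1}$, with $y_1$ adjacent to the leader and $y_i$ adjacent to $T_{\sigma-1-i}$. Its last vertex is replaced by an independent set $B$ of $2^{\sigma+2}K$ copies.
- There is a path $c_1,\dots,c_q$, with $c_1$ adjacent to the followers. The vertex $c_i$ is adjacent to $T_{\sigma-i}$ and, if $i<\sigma$, to $T_{\sigma-i-1}$. Its last vertex is replaced by an independent set $C$ of copies, whose size is fixed below.
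- An independent set $E$ of size $\lceil K/a\rceil$ is adjacent to $T_{\sigma-2}$, $T_{\sigma-1}$ and the movers.
- If $s$ is flat and $s(2)=0$, put $Z_0=B$ and add independent sets $Z_1,\dots,Z_\sigma$ with $|Z_i|=|B|/2^i$. The set $Z_i$ is adjacent to $Z_{i-1}$, $T_{i'-1}$ and $T_{i'}$, where $i'=\min(i,\sigma-1)$. The set $Z_\sigma$ is also adjacent to the movers. Each agent of $Z_i$, $i\ge1$, has the option $a(|T_{i'-1}|+|T_{i'}|+|Z_{i-1}|/2)$.

The fallback of $v$ is a spare gadget with leader $v$, no followers, and no set $E$. The prescribed coalition of each gadget contains all its non-movers. We choose $M$ much larger than the number of light agents per gadget, and the scales much larger than $M^\sigma$.

Give $T_i$ *depth* $i$. A light agent has depth $i+1$ if $T_i$ is the first clique adjacent to it. Within a gadget, edges change depth by at most one, and movers have depth $\sigma$. Thus every agent outside a gadget is at distance greater than $\sigma$ from its root.

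**Claim 1.** *In a stable outcome, each trunk lies in one coalition, and this coalition contains only agents of its gadget.*

*Proof.* Each $T_i$ stays together by Lemma 5. Let $X$ be a coalition containing a root.

We first show that all members are within distance $\sigma$ of that root in $G[X]$. This is immediate if $s(\sigma+1)=-\infty$. Otherwise choose a root $T_0\subseteq X$ of largest scale $N$. A member at distance exactly $\sigma+1$ from it would receive at most $-N$ from $T_0$. Its positive contributions would come from boundedly many nearby trunks of smaller scale and from $O(M^{\sigma-1})$ further agents. Its utility would be negative, so there is no such member. In particular $X$ contains only one root.

Suppose that $T_{-1}$ is non-empty and not in $X$. It is then a coalition by itself. If $|T_{-1}|\le|T_0|-M^\sigma$, its agents gain by joining $X$. Otherwise $|T_{-1}|\ge|T_0|+N-M^\sigma$, and root agents gain by joining $T_{-1}$. So $T_{-1}\subseteq X$.

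Let $T_k$ be the first clique outside $X$. An agent of $T_k$ joining $X$ would be within distance $\sigma$ of every member. Indeed, members of depth at most $k$ are within distance $k+1$ through the trunk. A shortest path from the root to any other member passes through depth $k+1$, and all agents of that depth are adjacent to $T_k$.

Let $k_0\ge0$ be least with $s(k-k_0)>0$. Joining $X$ is then worth at least $M^{\sigma-k_0}$. The present coalition of $T_k$ contains no root, and hence no clique of index $-1$. If $k_0>0$, a clique of index $i\le k_0$ in another trunk is at distance at least $2\sigma-k-i>k-k_0$ from $T_k$, and so contributes nothing positive. The present utility is therefore $O(M^{\sigma-k_0-1})$, contradicting stability. ∎

**Distances.** In a coalition containing the trunk, light agents adjacent to $T_i$ and $T_{i'}$ are within distance $|i-i'|+2$. So all distances in the gadget are at most $\sigma+1$. If $s(\sigma+1)=-\infty$, they are at most $\sigma$, except possibly between $B$ and a mover when $s$ is flat.

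Suppose that both paths are also present.

- A mover is at distance $\sigma-i$ from $T_i$. The terms involving $N$ cancel, so all trunks contribute the same amount, at least $M$, to their movers.
- The set $C$ is at distance $q$ from a follower and $q+1$ from the leader. Indeed, entering its path at $c_i$ from the trunk takes at least $i+1$ steps.
- The set $B$ is at distance $j-1$ from the leader. Its distance from a follower is $j$ if the leader is present and $j+1$ otherwise.

For the last lower bound, assign height $i$ to $T_i$, $\sigma$ to movers, $\sigma-2-i$ to $y_i$, $\sigma-i$ to $c_i$, $\sigma-1$ to $E$, and $i-1$ to $Z_i$. Only edges from the leader to $y_1$ change the height by more than one.

**Verification.** In a standard coalition containing the leader, a follower's utility exceeds the leader's by
$$\approx(s(q)-s(q+1))|C|-(s(j-1)-s(j))|B|.$$
Choose $|C|$ so that this is $\approx K$, and let $\mu$ be the leader's utility without followers. The fallback is worth $\approx\mu-K$. Without the leader, a follower loses at least $|B|$ or gets $-\infty$. Joining a foreign gadget gives negative utility. This proves (K2).

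An agent of $Z_i$ strictly prefers the trunk's coalition to its option if that coalition contains $Z_{i-1}$. It strictly prefers its option if the coalition misses $Z_{i-1}$. In the outcomes of (K3) all non-movers have positive utility, so (K3) follows.

For (K1), let $X$ be the coalition of a trunk in a stable outcome. A light agent of this gadget gets at least $M-O(1)$ in $X$ whenever its utility there is finite. It gets $O(1)$ in a coalition without a trunk. Hence all non-movers of the gadget lie in $X$, unless $s$ is flat and $X$ contains a follower but not the leader. In particular, every fallback is intact.

In the exceptional case $X$ misses $B$. If $s(2)>0$, this costs the follower at least $|B|$. If $s(2)=0$, then $X$ successively misses $Z_1,\dots,Z_\sigma$, which costs it at least $4K$. Either way it prefers its fallback, so this case does not occur. Finally, every mover prefers its fallback to a coalition without a trunk. This proves (K1).

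Lemma 6 removes the options, if any. The theorem follows from Lemma 7, applied to the directed triangle and to the digraphs of Proposition 2. ∎

### 4.3 Intractability Below the Thresholds

Now let $-\infty<s(2)<0$ and $\gamma<\gamma_D$. Then $D$ is finite, $\gamma<1/2$, and $a>b$. We replace the trunk by a structure that is nearly extremal for Lemma 3.

**The Spine.** A *spine* has $N$ agents, divided into cliques $V_1,\dots,V_D$ called *layers*. Further edges run only between consecutive layers. The *mass* of a set is its size divided by $N$.

The layer $V_m$ with $m=\lceil D/2\rceil$ is the *anchor*. The other layers form the left side $V_1,\dots,V_{m-1}$ and the right side $V_D,\dots,V_{m+1}$. When discussing one side, we number its layers $1,\dots,h$ from the outer end and regard the anchor as layer $h+1$.

The boundary between layers $i$ and $i+1$ is *thin* if $D$ is even, $i$ is odd and $i<h$. The two layers are then *partners*. All other boundaries are complete bipartite.

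Let $n_i$ be the mass of layer $i$ and $p_i=n_1+\dots+n_i$, with $n_0=p_0=0$. Fix a small rational $\varepsilon>0$. Start with $\ell_1=0$, with $n_1=\gamma$ on the right and $n_1=\gamma+\varepsilon$ on the left. Define
$$\rho_i=\ell_i+\gamma(1-p_{i-1}-p_i)+\varepsilon\qquad(i\le h),$$
and, for $i<h$,
$$(n_{i+1},\ell_{i+1})=\begin{cases}(n_i,\rho_i)&\text{at a thin boundary},\\ (\rho_i,n_i)&\text{otherwise}.\end{cases}$$
The anchor receives the remaining mass.

An agent of layer $i$ will have neighbors of mass $\ell_i$ in layer $i-1$. In layer $i+1$ it will have neighbors of mass $\rho_i$, or more if $i=h$. Put
$$L_i=\ell_i-\gamma p_{i-1},\qquad R_i=\rho_i-\gamma(1-p_i)=L_i+\varepsilon .$$

**Lemma 9.** *For sufficiently small $\varepsilon$ the following hold, and the strict inequalities have margins independent of $\varepsilon$.*

- *(P1) $p_h<1/2$, all $L_i\ge0$, and every layer has mass greater than $\gamma/2$.*
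- *(P2) The mass of the anchor exceeds $\rho_h$ on each non-empty side, and exceeds $\gamma$ if $D$ is even.*
- *(P3) If layers $i-1$ and $i$ are partners, then $\gamma<1/4$, $\ell_i=(1-\gamma)n_i+O(\varepsilon)$, and $(1-4\gamma)n_i>2\gamma p_{i-2}$.*

*Proof.* We have $L_1=0$. For everything else, continuity lets us take $\varepsilon=0$. Since $\ell_{i+1}n_{i+1}=\rho_in_i$, the recurrence is then equivalent to
$$\rho_in_i=\gamma p_i(1-p_i).\tag{2}$$

For odd $D$, write $\sqrt\gamma=2\sin\theta$, so that $(D+2)\theta<\pi/2$. Put $S_k=\sin(2k\theta)/\cos\theta$ and $C_k=\cos((2k+1)\theta)/\cos\theta$. The solution of (2) is
$$\begin{aligned}n_{2k-1}&=\sqrt\gamma S_kC_{k-1},& p_{2k-1}&=S_k^2=1-C_{k-1}C_k,\\ n_{2k}&=\sqrt\gamma S_kC_k,& p_{2k}&=S_kS_{k+1}=1-C_k^2.\end{aligned}$$
Both sides have $h=(D-1)/2$. The anchor has mass $1-2p_h=\rho_h+\cos((D+2)\theta)/\cos\theta$, which exceeds $\rho_h>0$.

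For even $D$, write $\gamma=\sin^2\varphi$, so that $(D+2)\varphi<\pi$. The solution is
$$n_{2k-1}=n_{2k}=\tfrac12\sin(2k\varphi)\tan\varphi,\quad p_{2k-1}=\sin^2k\varphi,\quad p_{2k}=\frac{\sin k\varphi\,\sin(k+1)\varphi}{\cos\varphi},$$
with $\rho_{2k-1}=(1-\gamma)n_{2k}$ and $\rho_{2k}=n_{2k+1}$.

The right side has $h=D/2$ layers and the left has $h-1$. The number $1-2p_h$ is $\cos((h+1)\varphi)$ for odd $h$ and $\cos((h+1)\varphi)/\cos\varphi$ for even $h$, so it is positive. The anchor thus has mass $1-2p_h+n_h>n_h\ge\max(\gamma,\rho_{h-1})$, where $\rho_0=0$. For odd $h$, also $n_h>\rho_h$. For even $h$, the mass of the anchor exceeds $\rho_h$ by $\cos\varphi\cos((h+1)\varphi)>0$.

This proves (P2) and $p_h<1/2$. For $i\ge2$, equation (2) gives $\ell_in_i=\gamma p_{i-1}(1-p_{i-1})$, so $L_i>0$. Each layer after the first has mass at least $\rho_i\ge\gamma(1-p_i)>\gamma/2$, where $i$ is the preceding layer. This proves (P1).

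In (P3) we have $i=2k\le D/2$. Thus $D\ge4$ and $\gamma<1/4$, which settles $k=1$. If $k\ge2$, then $\varphi<\pi/10$, and
$$\frac{2\gamma p_{2k-2}}{n_{2k}}=2\sin\varphi\,\frac{\sin(k-1)\varphi}{\cos k\varphi}<2\sin\varphi<1-4\sin^2\varphi.\qquad∎$$

We choose $N$ after $\varepsilon$, sufficiently large and divisible that all sizes are integers and all options below are multiples of $a$. Number the agents within each layer. The $k$-th agent of layer $i\le h$ gets the option
$$(a+b)N(L_i+\varepsilon/2)+(k-1)a .$$
The last term cancels the cohesion of the clique, so that a layer can assemble or dissolve one agent at a time. Anchor agents have no options.

It remains to define thin boundaries. Let the partners be layers $i-1$ and $i$, each of size $t=n_iN$. Choose an interval $W$ of $(n_i-\ell_i)N<t/4$ residues modulo $t$, centered at $t/2$ up to rounding. The $k$-th agent of one partner is adjacent to the $l$-th agent of the other unless $k+l\in W$ modulo $t$. Passing from one agent of a partner to the next therefore loses one neighbor across the boundary and gains one.

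The *pull* of a set $Y$ of spine agents on $v\notin Y$ is $(\deg_Y(v)-\gamma|Y|)/N$.

**Lemma 10.** *Let $v_1,\dots,v_t$ and $w_1,\dots,w_t$ be partners of mass $\nu$. Consider the pull of $\{v_1,\dots,v_k\}$ on $w_l$ and the pull of $\{w_l,\dots,w_t\}$ on $v_k$. If one of them is negative, their sum is at least $\nu/6$.*

*Proof.* The index sums of the pairs involved run through $[l+1,k+t]$, with one repetition. This interval contains $t+1$. Moving from $t+1$ in either direction, we see at least $3t/8-O(1)$ edges before any non-edge, and fewer than $t/4$ non-edges in total.

Since $\gamma<1/4$, each direction contributes non-negatively. A direction containing a non-edge contributes at least $(\frac34\cdot\frac38-\frac14\cdot\frac14)\nu-O(1/N)>\nu/6$. ∎

**The Gadget.** Each gadget has a spine, whose size $N$ is a scale, different for spines within distance $3/\gamma$. We say that $V_i$ has *level* $i$. The gadget also has the following light agents, whose number does not depend on $N$.

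- Its movers are adjacent to $V_D$.
- A clique $U$ of $4K$ agents, of level $0$, is adjacent to $V_1$.
- If $D=2$, the leader is adjacent to $U$. If $D\ge3$, an agent $c$ of level $D-2$ is adjacent to the leader and to everything of levels $D-3$, $D-2$ and $D-1$.
- An independent set $E_1\cup E_2$ is adjacent to $V_{D-1}$, $V_D$ and the followers. The leader is adjacent to $E_1$.
- A clique $Z$ of $8K$ agents is adjacent to everything of levels $m$ and $m+1$.

The sizes of $E_1,E_2$, and options for $Z$ and the movers, are fixed later. The next lemma does not depend on them.

**Lemma 11.** *In a stable outcome, each spine lies in one coalition, and this coalition contains only agents of its gadget.*

*Proof.* Let $X$ be a coalition meeting a spine, and choose such a spine of largest scale $N$. By the options, or by Lemma 5 for the anchor, $|X|\ge\varepsilon N/2$. Every member has at least $\gamma(|X|-1)$ neighbors in $X$. Light agents and smaller spines cannot supply that many. So every member has a neighbor in $X$ belonging to this spine. In particular, $X$ lies in one gadget.

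For a spine agent $v$, let its *field* $F_X(v)$ be the pull on $v$ of the spine agents of $X$ outside its own layer. If $X$ contains $k$ other agents of that layer, then
$$\bar u(v,X\cup\{v\})=(a+b)N\,F_X(v)+ka+O(1).$$
Comparing this with the options gives the following fact.

**(F1)** If $X$ meets layer $i\le h$, then its last agent $v$ in that layer has $F_X(v)>L_i$.

In particular, a coalition meeting the first layer of a side contains an edge from that layer to the second. We now show that the distance limit never obstructs the deviations we need.

**Claim 2.** *If a spine agent $v\notin X$ has a spine neighbor in $X$, then $u(v,X\cup\{v\})=\bar u(v,X\cup\{v\})$.*

*Proof.* For $D=2$ the spine is a clique and the claim is clear. Let $D\ge3$. Let $S$ consist of $v$, the spine agents of $X$, and $c$ if $c\in X$. Each level of $S$ is a clique.

The graph $G[S]$ is connected, because paths through the other members of $X$ can be rerouted. The neighbors of $U$ in $S$ form a clique, as do those of $Z$. The neighbors in $S$ of the movers and of $E_1\cup E_2$ lie in $S\cap(V_{D-1}\cup V_D\cup\{c\})$. This set is connected: if it meets $V_D$, then (F1) or the assumption on $v$ supplies an edge to $V_{D-1}$.

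Consecutive levels of $S$ are therefore joined by an edge. No two thin boundaries are consecutive. So if $v$ has level $i$, it reaches any level $k$ of $S$ in $|i-k|$ steps, with one extra step if it has no neighbor in $S$ across the first boundary. Every member of $X$ is equal or adjacent to every agent of some non-empty level of $S$.

Thus $v$ is within distance $D$ of all members, except possibly in one situation. There, $v$ lies in an end layer, it has no neighbor in $X$ across the adjacent thin boundary, and $X$ meets the opposite end layer.

In that situation $X$ contains the anchor. This is clear unless $c$ has level $m$, in which case $D=4$ and it follows from (F1) for $V_1$. Also, $X$ meets the layer of $v$. By (F1), the mass of $X$ in the partner layer exceeds $\gamma$ times the mass of the anchor. By (P2) and (P3), this exceeds the mass $\gamma^2+O(\varepsilon)$ of the non-neighbors of $v$ there. So $v$ does have such a neighbor. ∎

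Claim 2 gives a counterpart of (F1). It is trivial when $v$ has no spine neighbor in $X$.

**(F2)** If an agent $v$ of layer $i\le h$ takes its option and all its predecessors in the layer lie in $X$, then $F_X(v)<R_i$.

**Claim 3.** *In each layer, the agents not taking their options form a prefix. If several coalitions meet a layer, then the layer has a partner, and all these coalitions meet the partner.*

*Proof.* The anchor is covered by Lemma 5. Let $v,v'$ be consecutive agents of another layer. Each has at most one neighbor that the other lacks, apart from each other.

Suppose that $v$ takes its option and $v'\in X$. Joining $X$ gives $v$ at least $o(v')+a-(a+b)=o(v)+a-b>o(v)$. This proves the first statement.

Now let $v\in X$ and $v'\in Y\ne X$. Add the inequalities saying that neither wants to join the other. This gives $(a+b)e\ge2a$, where $e$ counts the neighbors of $v$ in $X$ not adjacent to $v'$ and the neighbors of $v'$ in $Y$ not adjacent to $v$. Since $a>b$, we have $e=2$. Hence both coalitions meet a partner layer. If a prefix is divided among several coalitions, each of them occurs in such a consecutive pair. ∎

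Fix a side. Let $r\le h+1$ be least such that some coalition $X$ meets layer $r$ and either $r=h+1$ or $X$ misses layer $r+1$. Any coalition meeting a layer $i<r$ then meets all of the layers $i,\dots,r$. We write $F=F_X$.

**Claim 4.** *No coalition other than $X$ meets layers $1,\dots,r$.*

*Proof.* Otherwise some $Y\ne X$ meets layer $r$. By Claim 3, both meet its partner, which must be layer $r-1$. Put $\nu=n_r$ and $g=\gamma p_{r-2}$. Let $x_i,y_i$ be the masses of $X,Y$ in layer $i$. We divide linear utilities by $(a+b)N$ and omit terms $O(\varepsilon)$.

For $i\in\{r-1,r\}$, the last agent of layer $i$ not taking its option has linear utility at least $L_i+(1-\gamma)(x_i+y_i)$. Every other agent of this layer is in its coalition or can join it, and lacks neighbors of mass at most $\gamma\nu$. So every agent of layer $i$ in $X\cup Y$ has linear utility at least
$$L_i+(1-\gamma)(x_i+y_i)-\gamma\nu .$$

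An agent of $X$ in layer $r$ has at most $(1-\gamma)(x_{r-1}+x_r)$. An agent of $Y$ in layer $r-1$ has at most $(1-\gamma)(n_{r-2}+y_{r-1}+y_r)$. Substituting $L_r=(1-2\gamma)\nu-g$ and $L_{r-1}=n_{r-2}-g$ gives
$$(1-3\gamma)\nu-g\le(1-\gamma)(x_{r-1}-y_r)\le g+\gamma\nu ,$$
contrary to (P3). ∎

Thus $X$ contains a prefix of each layer up to $r$, and the other agents of these layers take their options.

**Claim 5.** *If $1\le i<r$ and $X$ contains all of layer $i+1$, then it contains all of layer $i$.*

*Proof.* Otherwise let $v$ be the first missing agent of layer $i$. By (F2), $F(v)<R_i$.

Suppose that $X$ meets layer $i-2$, and let $w$ be its last agent there. By (F1),
$$F(w)-F(v)>L_{i-2}-R_i=\ell_{i-2}-\rho_i+\gamma(1-p_i-p_{i-3}).$$
On the other hand, the non-neighbors of $v$ in layer $i-1$ have mass at most $\gamma n_{i-1}+O(\varepsilon)$. Comparing neighborhoods gives
$$F(w)-F(v)\le\ell_{i-2}-\rho_i+\gamma n_{i-1}+\gamma n_{i-2}+O(\varepsilon).$$
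Hence $1-p_i-p_{i-1}\le O(\varepsilon)$, contrary to (P1). So $X$ misses all layers before $i-1$.

Let $\tau$ be $\gamma$ times the mass of the spine agents outside layers $1,\dots,i$ that are missing from $X$. Let $P$ be the pull on $v$ of the part of $X$ in layer $i-1$, with $P=0$ if $i=1$. Then $F(v)\ge R_i+\tau+P$, so $P<-\tau\le0$. In particular, layers $i-1$ and $i$ are partners.

Let $w$ be the last agent of $X$ in layer $i-1$, and let $P'$ be the pull on $w$ of the missing part of layer $i$. By (F1),
$$L_{i-1}<F(w)=R_{i-1}+\tau-P'.$$
Thus $P+P'<\varepsilon$ with $P<0$, contradicting Lemma 10. ∎

It remains to show that $r=h+1$. Suppose not, and let $v$ be the last agent of $X$ in layer $r$. By (F1), $F(v)>L_r$. This is impossible for $r=1$, since then $F(v)\le0$.

If $r\ge3$, every agent $w$ of layer $r-2$ satisfies
$$\begin{aligned}F(w)&\ge F(v)-(n_{r-1}-\rho_{r-2})-\gamma n_r\\ &\ge R_{r-2}+\gamma(1-p_{r-1}-p_r)-O(\varepsilon)>R_{r-2}.\end{aligned}$$
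By (F2) and Claim 5, $X$ therefore contains all of the layers $1,\dots,r-2$. For $r=2$ this is vacuous.

Let $\tau$ now be $\gamma$ times the spine mass of $X$ outside layers $1,\dots,r$. Let $P$ be the pull on $v$ of the missing part of layer $r-1$. Then $F(v)=L_r-\tau-P$, so $P<-\tau\le0$. Hence layers $r-1$ and $r$ are partners, and layer $r-1$ has a first missing agent $w$.

Let $P'$ be the pull on $w$ of the part of $X$ in layer $r$. By (F2),
$$R_{r-1}>F(w)=L_{r-1}-\tau+P'.$$
Again $P+P'<\varepsilon$ with $P<0$, contradicting Lemma 10.

So $X$ contains the anchor, and by Claim 5 it contains the whole side. The same argument applies to the other side. ∎

**Theorem 12.** *If $-\infty<s(2)<0$ and $\gamma<\gamma_D$, then some network has no stable outcome, and $s$-Nash-Existence is NP-hard on networks of bounded degree.*

*Proof.* The prescribed coalition of a gadget consists of its spine, $U$, $E_1$, $E_2$, and $c$ if $D\ge3$. The agents of $Z$ are prescribed to take their options.

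In a coalition containing the spine, all distances in the gadget are at most $D$, except possibly between $U$ and a mover. Suppose that $c$ is present or $D=2$. Then the leader is at distance $D-1$ from $U$. A follower is at distance $D$ from $U$ if the leader is present, and $D+1$ otherwise.

Since $|V_D|=\gamma N$, the spine contributes exactly zero to each of its movers, whatever its scale. Each agent of $E_2$ raises a follower's utility relative to the leader's by $a+b$. Choose $|E_2|$ so that this difference is $\approx K$ in a standard coalition containing the leader. Then choose $|E_1|$ so that the leader's utility $\mu$ without followers is at least $2K$. The fallback of each mover is an option of value $\approx\mu-K$.

Without the leader, a follower loses at least $|U|=4K$ or gets $-\infty$. Joining a foreign gadget gives negative utility. This proves (K2).

Let $z$ be the utility of a single agent of $Z$ joining the prescribed coalition without movers. By (P1), $z$ is positive and of order $N$. Give the $k$-th agent of $Z$ the option $z_0+(k-1)a$, where $z_0\approx z+2bK$ is a multiple of $a$.

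For (K1), let $X$ be the coalition of a spine in a stable outcome, as given by Lemma 11. Each agent of $U\cup E_1\cup E_2$, and $c$, has spine neighbors of mass greater than $\gamma$. Its utility in $X$ is thus positive and of order $N$ whenever it is finite. Elsewhere it is $O(1)$. So $X$ contains $E_1$, $E_2$ and $c$. It also contains $U$, unless $s(D+1)=-\infty$ and $X$ contains a follower but not the leader.

In that exceptional case $X$ misses $U$, which raises the utility of joining for $Z$ by $4bK$. The first agent of $Z$ outside $X$ would join, so $Z\subseteq X$. The follower then has utility $\approx\mu+K-4bK$ and prefers its fallback. Hence $U\subseteq X$ always.

It follows that $X$ misses $Z$, since the last agent of $Z\cap X$ would prefer its option. Movers and agents of $Z$ prefer their options to coalitions without a spine. This proves (K1).

In the outcomes of (K3), an agent of layer $i\le h$ has field at least $L_i+R_i\ge L_i+\varepsilon$, so it prefers its coalition to its option. Anchor agents and the light non-movers in the coalition have positive utility. Agents of $Z$ prefer their options to joining, and foreign gadgets give negative utility. This proves (K3).

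Degrees and options are bounded in terms of $s$. Lemmas 6 and 7, applied to the directed triangle and to the digraphs of Proposition 2, complete the proof. ∎

Theorems 4, 8 and 12 together prove Theorem 1. The case $s(2)=-\infty$ falls under (ii).

## 5 Conclusions and Future Research Directions

For every scoring vector, Nash stability is either guaranteed or NP-complete to decide, and Theorem 1 says which. Beyond the elementary cases (i) and (ii), the boundary is exactly the point at which dense cuts stop forcing a coalition to have diameter at most $D$.

Ganian et al. [2023] also asked about *individual stability*, where an agent may join a coalition only if no member becomes worse off. For a closed vector without negative entries, a newcomer with finite utility hurts nobody: its own score is non-negative, and it can only shorten other distances. The two notions therefore coincide.

**Corollary 13.** *A closed scoring vector without negative entries guarantees an individually stable outcome if and only if it is constant. For every other such vector, deciding existence is NP-complete.*

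We have not classified individual stability for vectors with negative entries, or core stability. Under condition (ii), our existence proof repeatedly finds a largest set of small diameter, and we do not know whether a stable outcome can always be found in polynomial time. Finally, our degree bounds are very large constants, and it would be interesting to know which further vectors guarantee stability on planar networks or networks of small degree.
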